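\documentclass[preprint,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ch}{\rightsquigarrow}
\newcommand{\pf}{\noindent\textit{Proof:} }

\begin{document}

\begin{frontmatter}

\title{Chain control sets as unions of control sets for discrete-time linear systems on connected Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a connected Lie group with a left-invariant metric, an automorphism, and a closed connected invariant subgroup $H$. We give necessary and sufficient algebraic conditions under which, for every discrete-time linear system with this drift and with inputs in $H$, the chain control set of the identity is a union of invariant control sets. We do the same for the weaker property that the control sets are dense in it. On the affine two-dimensional group we also determine the unique chain control set of every linear system.
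\end{abstract}

\end{frontmatter}

\section{Introduction}

Controllability between two states can be weakened in two standard ways. One may ask for trajectories from the first state that pass arbitrarily near the second, or one may join the states by long pieces of trajectories separated by arbitrarily small jumps. The maximal regions where these properties hold are the control sets and the chain control sets (see Colonius; Kliemann \cite{CK} and Section \ref{sec:prel}). Every control set lies in a chain control set. The question studied here is when the control sets fill the chain control set.

For continuous-time linear systems on $\mathbb{R}^n$, Colonius; Santana; Viscovini \cite{CSV} proved that there is one chain control set, namely the sum of the center subspace and the closure of the control set through the origin. On Lie groups, Da Silva \cite{DS23} obtained uniqueness and compactness when the central subgroup of the drift is compact. For flows of automorphisms without control, the recurrent set was determined by Ayala; Da Silva; Jouan \cite{ADJ}, and the chain recurrent set was studied by Da Silva; Pariapaza Mamani \cite{DP}. Control sets are usually described under an openness assumption on the reachable sets (e.g. Ayala; Da Silva \cite{AD} and Da Silva \cite{DS26}). For stable drifts, Souza \cite{Souza} described them through the recurrent points of the drift. All of these results concern continuous time.

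In discrete time, Cavalheiro; Cossich; Santana \cite{CaCS} answered the question for a class of systems on the affine two-dimensional group $\mathrm{Aff}(2,\mathbb{R})$, with the Euclidean metric of the half-plane. Suppose that the inputs are translations and that the drift multiplies translations by a number $d$ with $|d|<1$. They proved that the chain control set is then unique, and that it is a union of infinitely many invariant control sets with empty interior. They found a similar picture for $d=-1$.

In this paper we determine, on every connected Lie group $G$, which drifts and which input subgroups force such a decomposition. Fix a left-invariant metric, an automorphism $\alpha$ and a closed connected $\alpha$-invariant subgroup $H$. Let $E$ be the chain control set containing the identity, and suppose for the moment that $G$ has no nontrivial central torus. Theorem \ref{main} says that $E$ is a union of invariant control sets, for all linear systems with drift $\alpha$ and inputs in $H$, if and only if three conditions hold: the eigenvalues of $d\alpha$ of modulus one are semisimple, the group of fixed points of $\alpha$ in $H$ has compact identity component, and $d\alpha$ has no eigenvalue of modulus greater than one on the Lie algebra of $H$. The control sets are dense in $E$, for all these systems, if and only if the first condition holds and either the second one holds or all eigenvalues on the Lie algebra of $H$ have modulus one. The theorem gives the corresponding criteria for groups with central tori as well.

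No accessibility is assumed, the central subgroup may be noncompact, and the density statement allows unstable directions. The proof attaches a semigroup to the trajectories that are asymptotic to the central subgroup in both time directions. Compactness of the fixed point group turns this semigroup into a group, and this allows the trajectories to be closed up. Under the first condition, $E$ is the only chain control set if $G$ is solvable. Other chain control sets, which may exist on nonsolvable groups, are not studied. On $\mathrm{Aff}(2,\mathbb{R})$ we remove both restrictions of \cite{CaCS} from the existence and uniqueness statement, in the Euclidean metric used there.

The paper is organized as follows. Section \ref{sec:prel} contains the definitions and the facts on automorphisms that we need. Section \ref{sec:cs} constructs control sets, and Section \ref{sec:ccs} describes $E$. Section \ref{sec:main} gives the obstructions and proves the main theorem. Section \ref{sec:aff} treats the affine group.

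\section{Preliminaries}\label{sec:prel}

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\g$, and let $\varrho$ be the distance of a left-invariant Riemannian metric. Lie group homomorphisms are Lipschitz for such distances, and the right translations by the elements of a compact set are uniformly Lipschitz. The following class of systems was introduced in \cite{CoCS}.

\begin{definition}
Let $\alpha$ be an automorphism of $G$, let $U\subset\mathbb{R}^m$ be a compact convex neighborhood of $0$, and let $b:U\to G$ be smooth with $b(0)=e$. The linear system with drift $\alpha$ and input map $b$ is
\[
\Sigma:\quad x_{k+1}=f_{u_k}(x_k),\qquad f_u(x)=b(u)\alpha(x),\qquad u_k\in U.
\]
It has inputs in a subgroup $H$ if $b(U)\subset H$.
\end{definition}

The letter $H$ always denotes a closed connected subgroup with $\alpha(H)=H$, and $\h$ is its Lie algebra. We write $\varphi(k,x,u)$ for the solution through $x$ with control $u\in\mathcal{U}=U^{\mathbb{Z}}$. A word is a sequence $w=(u_0,\dots,u_{n-1})$ in $U$, of length $|w|=n\geq1$. Put $f_w=f_{u_{n-1}}\circ\dots\circ f_{u_0}$ and $[w]=f_w(e)$. If $vw$ denotes $v$ followed by $w$, then
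\begin{equation}\label{sol}
f_w(xy)=f_w(x)\,\alpha^{|w|}(y),\qquad [vw]=[w]\,\alpha^{|w|}([v]).
\end{equation}

The reachable set $\RR(x)$ consists of all points $f_w(x)$, and the controllable set $\CC(x)$ of all points $f_w^{-1}(x)$. We abbreviate $\RR=\RR(e)$ and $\CC=\CC(e)$. Both are unions of connected sets containing $e$, hence connected, and both lie in $H$ if the inputs do. Zeros placed in front of $w$ do not change $[w]$. Inserting zeros elsewhere gives
\begin{equation}\label{concat}
\alpha(\RR)\subset\RR,\qquad [w]\,\alpha^m(\RR)\subset\RR\quad\text{for } m\geq|w|.
\end{equation}
The maps $f_u^{-1}(x)=\alpha^{-1}(b(u)^{-1})\,\alpha^{-1}(x)$ define the reversed system. It is linear with drift $\alpha^{-1}$, and it interchanges $\RR$ and $\CC$.

\begin{definition}\label{defcs}
A control set is a nonempty set $D\subset G$ which is maximal with the following properties:
\begin{itemize}
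\item[1-] each $x\in D$ admits $u\in\mathcal{U}$ with $\varphi(k,x,u)\in D$ for all $k\geq0$;
\item[2-] $D\subset\cl\RR(x)$ for each $x\in D$.
\end{itemize}
It is invariant if $\RR(x)\subset D$ for each $x\in D$.
\end{definition}

The union of all sets with properties 1 and 2 that contain a given point again has these properties. So every nonempty set with properties 1 and 2 lies in a control set. We call $x$ recurrent if $f_w^{n_j}(x)\to x$ for some word $w$ and some $n_j\to\infty$. The forward trajectory of such a point under the periodic control $ww\cdots$ has properties 1 and 2. Hence every recurrent point lies in a control set.

\begin{definition}\label{defccs}
An $(\varepsilon,k)$-chain from $x$ to $y$ consists of points $x_0=x,\dots,x_n=y$, $n\geq 1$, and words $w_i$ with $|w_i|\geq k$ and $\varrho(f_{w_i}(x_i),x_{i+1})<\varepsilon$. A chain control set is a nonempty set $E\subset G$ which is maximal with the following properties:
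\begin{itemize}
\item[1-] each $x\in E$ admits $u\in\mathcal{U}$ with $\varphi(k,x,u)\in E$ for all $k\in\mathbb{Z}$;
\item[2-] for all $x,y\in E$, $\varepsilon>0$ and $k\geq1$ there is an $(\varepsilon,k)$-chain from $x$ to $y$.
\end{itemize}
\end{definition}

An $\varepsilon$-pseudo-trajectory of length $n$ is a sequence $x_0,\dots,x_n$ with $\varrho(f_{u_i}(x_i),x_{i+1})<\varepsilon$ for some $u_i\in U$. We write $x\ch y$ if for every $\varepsilon>0$ there are arbitrarily long $\varepsilon$-pseudo-trajectories from $x$ to $y$. The maps $f_u^{\pm1}$ have a common Lipschitz constant $\Lambda\geq1$. Therefore the relation $\ch$ is closed and transitive, and passing to the reversed system reverses it.

\begin{lemma}\label{classes}
The chain control sets are the classes $\{y: x\ch y\ch x\}$ of the points $x$ with $x\ch x$. Every control set lies in one of them.
\end{lemma}

\pf An $(\varepsilon,k)$-chain gives an $\varepsilon$-pseudo-trajectory of length at least $k$. Conversely, cutting a $\delta$-pseudo-trajectory of length at least $k$ into blocks with lengths in $[k,2k)$ gives a $(2k\Lambda^{2k}\delta,k)$-chain. So property 2 of Definition \ref{defccs} says that the set lies in one class.

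Let $y$ belong to a class. Choose $(1/j)$-pseudo-trajectories from $y$ to $y$ whose lengths tend to infinity and whose first control values converge to some $u\in U$. Their second points tend to $f_u(y)$, so $f_u(y)\ch y$. Appending one step to them gives $y\ch f_u(y)$. Thus the class contains $f_u(y)$ and, by reversal, some $f_{u'}^{-1}(y)$. Iteration gives property 1.

Finally, let $x,y$ lie in a control set. Following a trajectory from $x$ inside it for $k$ steps, and then steering close to $y$, shows that $x\ch y$. $\blacksquare$

\medskip
From now on $E$ denotes the class of the fixed point $e$ of $f_0$. It is closed.

Write $\g=\g^-\oplus\g^0\oplus\g^+$ for the sums of the real generalized eigenspaces of $d\alpha$ with eigenvalues of modulus less than, equal to and greater than one. These are subalgebras, $\g^\pm$ consist of $\ad$-nilpotent elements, and $\g^0$ normalizes $\g^\pm$. The corresponding connected subgroups are the stable subgroup $G^-=\exp\g^-$, the central subgroup $G^0$ and the unstable subgroup $G^+=\exp\g^+$. The products $G^{\pm,0}=G^\pm G^0$ are subgroups. As $n\to\infty$, we have $\alpha^{\mp n}\to e$ uniformly on compact subsets of $G^\pm$. We use the same notation for $H$, and we call $H$ decomposable if $H=H^-H^0H^+$. Taking inverses then gives $H=H^+H^0H^-$. For flows on solvable groups the next lemma is in \cite[Proposition 2.9]{DS16}.

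\begin{lemma}\label{decomp}
If all eigenvalues of $d\alpha$ on $\h/\rad\h$ have modulus one, then $H$ is decomposable.
\end{lemma}

\pf We may replace $H$ by its universal cover, and we use induction on the dimension. If $\rad\h=0$, then $H=H^0$. Otherwise, the last nonzero term of the derived series of $\rad\h$ defines a closed connected abelian normal $\alpha$-invariant subgroup $N=N^-N^0N^+$. The induction hypothesis for $H/N$ gives $H=H^-H^0NH^+$. Since $H^0$ normalizes $N^-$, this set equals $H^-H^0H^+$. $\blacksquare$

\medskip
Let $T$ be the largest compact connected subgroup of the center of $G$, and let $\mathfrak{t}$ be its Lie algebra. Bars denote images in $\bar G=G/T$, and $\Sigma$ induces a linear system $\bar\Sigma$ on $\bar G$ with drift $\bar\alpha$. The group $\bar G$ has no nontrivial central torus, since the preimage of such a torus would be a normal torus of $G$, hence a central one. The two main conditions of the paper are the following.
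\begin{itemize}
\item[(A)] The restriction of $d\bar\alpha$ to $\bar\g^0$ is diagonalizable over $\mathbb{C}$.
\item[(B)] The group $\{x\in\bar H:\bar\alpha(x)=x\}$ has compact identity component.
\end{itemize}

\begin{lemma}\label{bounded}
Suppose that $T$ is trivial. If $X_j\in\g$ and the sequences $\ad X_j$ and $\exp X_j$ are bounded, then $X_j$ is bounded.
\end{lemma}

\pf Write $X_j=Y_j+Z_j$ with $Y_j$ bounded and $Z_j$ in the center of $\g$. Then $\exp Z_j=\exp(-Y_j)\exp X_j$ is bounded. The identity component of the center of $G$ is a closed vector group, so $Z_j$ is bounded. $\blacksquare$

\medskip
Suppose that $T$ is trivial and (A) holds. Then $\alpha_0=\alpha|_{G^0}$ is an isometry of some left-invariant metric on $G^0$, and it fixes $e$. So the closure $K$ of the group generated by $\alpha_0$ is a compact abelian Lie group of automorphisms of $G^0$. Every element of $K$ is a limit of powers $\alpha_0^{n_j}$ with $n_j\to+\infty$.

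\begin{lemma}\label{cell}
Suppose that $T$ is trivial and (A) holds. Then multiplication is a diffeomorphism from $G^-\times G^0\times G^+$ onto an open set $\Omega\subset G$. The subgroups $G^\pm$, $G^0$ and $G^{\pm,0}$ are closed, and $G^{-,0}\cap G^{+,0}=G^0$.
\end{lemma}

\pf Multiplication is a local diffeomorphism because $\g^-$, $\g^0$ are complementary in the Lie algebra of $G^{-,0}$, which is complementary to $\g^+$. Let $x=\exp X\in G^{-,0}$ with $X\in\g^+$. The forward $\alpha$-orbit of a point of $G^{-,0}$ is bounded. Since $\ad(d\alpha^nX)$ is nilpotent, it is a fixed polynomial in $\Ad(\alpha^n(x))$, so it is bounded for $n\geq 0$. By Lemma \ref{bounded}, $d\alpha^nX$ is bounded, whence $X=0$. Thus $G^{-,0}\cap G^+=\{e\}$, and in the same way $G^{+,0}\cap G^-=\{e\}$. This gives injectivity. The listed subgroups are closed in the open set $\Omega$, and a locally closed subgroup is closed. $\blacksquare$

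\medskip
For $x\in\Omega$ we write $x=x^-x^0x^+$ for its factorization.

\section{Control sets of $\Sigma$}\label{sec:cs}

Throughout this section $T$ is trivial, (A) holds and $\Sigma$ has inputs in $H$. The group $L=H^0\rtimes K$ acts on $G^0$ by $(\gamma,\kappa)c=\gamma\kappa(c)$. If $H$ is decomposable, then $\RR\subset H\subset\Omega$, and we define
\[
\Gamma=\cl\{r^0: r\in\RR\}\subset H^0 .
\]
Note that $H^0$ is closed, being the identity component of $H\cap G^0$.

\begin{lemma}\label{semigroup}
Let $H$ be decomposable. If $r,s\in H$, $m_j\to\infty$ and $\alpha_0^{m_j}\to\mathrm{id}$, then
\begin{equation}\label{limit}
(r\alpha^{m_j}(s))^-\to r^-,\qquad (r\alpha^{m_j}(s))^0\to r^0s^0 .
\end{equation}
The set $\Gamma$ is a connected $K$-invariant semigroup containing $e$.
\end{lemma}

\pf The points $z_m=r^+\alpha^m(s^-)$ tend to $r^+$, so $z_m^-\to e$ and $z_m^0\to e$. From $r\alpha^m(s)=r^-r^0z_m\alpha^m(s^0)\alpha^m(s^+)$ we read off
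\[
(r\alpha^m(s))^-=r^-r^0z_m^-(r^0)^{-1},\qquad (r\alpha^m(s))^0=r^0z_m^0\,\alpha^m(s^0).
\]
This proves (\ref{limit}). By (\ref{concat}) and (\ref{limit}), $\Gamma$ is a semigroup and $\alpha(\Gamma)\subset\Gamma$. As $\Gamma$ is closed, it is $K$-invariant. It is connected because $\RR$ is. $\blacksquare$

\medskip
The next result is where the compactness of the fixed point group and the connectedness of $U$ are used.

\begin{proposition}\label{group}
Suppose that (B) holds. Then:
\begin{itemize}
\item[1-] $H$ is decomposable;
\item[2-] $(e,\alpha_0)$ has a neighborhood $O$ in $L$ such that each element of $O$ lies in a compact subgroup of $L$;
\item[3-] $\Gamma$ is a group.
\end{itemize}
\end{proposition}

\pf Let $P\subset H^0$ be the compact identity component of the group of fixed points of $\alpha$ in $H$.

1. Let $\mathfrak{s}=\h/\rad\h$. The map $\Theta$ that acts as $\log|\lambda|$ on the generalized eigenspace of each eigenvalue $\lambda$ of $d\alpha$ on $\mathfrak{s}$ is a derivation commuting with $d\alpha$. As $\mathfrak{s}$ is semisimple, $\Theta=\ad A$ for a unique $A\in\mathfrak{s}$, and $A$ is fixed by $d\alpha$. By (A), the generalized eigenspace of the eigenvalue $1$ in $\h$ consists of fixed vectors. So $A$ is the image of an element of the Lie algebra of $P$, and $\ad A$ has purely imaginary spectrum. Hence $\Theta=0$, and Lemma \ref{decomp} applies.

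2. Put $\ell_0=(e,\alpha_0)$. On the Lie algebra $\mathfrak{l}=\h^0\oplus\mathfrak{k}$ of $L$ we have $\Ad\ell_0=d\alpha\oplus\mathrm{id}$, which is semisimple. Thus $\mathfrak{l}$ is the sum of the image and the kernel of $\mathrm{id}-\Ad\ell_0$. The kernel is the Lie algebra of the compact subgroup $P\times K$, which contains $\ell_0$. It follows that the map $L\times(P\times K)\to L$, $(\ell,p)\mapsto\ell p\ell^{-1}$, is a submersion at the point $(1,\ell_0)$. Its image contains the required neighborhood.

3. The set $\Gamma\times K$ is a closed subsemigroup of $L$. Let $\gamma\in\Gamma$ be so close to $e$ that $(\gamma,\alpha_0)\in O$. The inverse $(\alpha_0^{-1}(\gamma^{-1}),\alpha_0^{-1})$ of this element is a limit of its positive powers, so $\gamma^{-1}\in\Gamma$. Now let $\gamma_1\in\Gamma\cap\Gamma^{-1}$, and let $\gamma\in\Gamma$ be close to $\gamma_1$. Then $\gamma_1^{-1}\gamma\in\Gamma$ is close to $e$, so it belongs to the group $\Gamma\cap\Gamma^{-1}$, and hence so does $\gamma$. Thus $\Gamma\cap\Gamma^{-1}$ is nonempty, open and closed in the connected set $\Gamma$. $\blacksquare$

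\medskip
We first consider inputs without unstable component. The group $G^{-,0}$ is decomposable, and $\pi(x)=x^0$ is a homomorphism $G^{-,0}\to G^0$ commuting with $\alpha$. The following criterion applies to each individual system. It extends the description of the control sets in \cite{CaCS}, and it should be compared with the continuous-time results of \cite{Souza}.

\begin{proposition}\label{stable}
Suppose that the inputs lie in $G^{-,0}$, and let $F=\cl(\RR G^0)$. Then $F$ is a union of invariant control sets if and only if $\Gamma$ is a group. In that case these control sets are the closed sets
\[
D_c=\{x\in F:\pi(x)\in\Gamma\, K(c)\},\qquad c\in G^0,
\]
where $K(c)$ is the $K$-orbit of $c$. If $\Gamma=G^0$, there is only one of them. Otherwise there are uncountably many, all with empty interior.
\end{proposition}

\pf Suppose that $\Gamma$ is a group. The sets $\Gamma K(c)$ are closed, and they are the orbits of the group $\Gamma\rtimes K$. By (\ref{sol}), $F$ is forward invariant, and $\pi(f_u(x))=\pi(b(u))\alpha(\pi(x))$. So $D_c$ is closed and forward invariant. It is an invariant control set once we show that $Q:=\cl\RR(x)$ contains $D_c$ for each $x\in D_c$.

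The set $Q$ is closed and forward invariant. For $z\in G^{-,0}$ the sequence $\alpha^n(z)=\alpha^n(z^-)\alpha^n(\pi(z))$ accumulates at every point of $K(\pi(z))$. Hence $Q$ contains $K(\pi(x))$, and it contains $K(\pi(z))$ for every $z\in Q$. If $c'\in Q\cap G^0$, it follows that
\begin{equation}\label{inQ}
[w]c'=f_w(\alpha^{-|w|}(c'))\in Q\quad\text{and}\quad \pi([w])c'\in Q
\end{equation}
for every word $w$. Therefore $Q\supset\Gamma K(\pi(x))=\Gamma K(c)$. Let $y\in D_c$ and write $y=\lim r_jc_j$ with $r_j\in\RR$ and $c_j\in G^0$. Since $\pi(r_j)c_j\to\pi(y)$, we have
\[
y=\lim r_j\,\pi(r_j)^{-1}\pi(y).
\]
Here $\pi(r_j)^{-1}\pi(y)\in\Gamma K(c)\subset Q$, so (\ref{inQ}) gives $y\in Q$.

An orbit with an interior point in $G^0$ is open and closed. It is then all of $G^0$, and so it equals the orbit $\Gamma$ of $e$. Thus, if $\Gamma\neq G^0$, all orbits are nowhere dense, and by Baire's theorem there are uncountably many. As $\pi$ is open, the sets $D_c$ have empty interior.

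Conversely, suppose that $e$ lies in an invariant control set, and let $r\in\RR$. There are words with $f_{w_j}(r)\to e$, and we may assume that $\alpha_0^{|w_j|}\to\kappa\in K$. Applying $\pi$ gives $\pi([w_j])\to\kappa(\pi(r))^{-1}$. By $K$-invariance $\pi(r)^{-1}\in\Gamma$, so $\Gamma$ is a group. $\blacksquare$

\medskip
We now allow unstable directions. The next lemma is a version, modulo $G^0$, of the closing lemma of hyperbolic dynamics (see \cite{KH}). For compact $G^0$ and continuous time, cosets of $G^0$ were associated with periodic controls in \cite{AD}.

\begin{lemma}\label{coset}
Let $H$ be decomposable and $z\in H$. For all large $N$ there are $y_N\in H$ and $\gamma_N\in H^0$ such that
\[
z\,\alpha^N(y_N)=y_N\gamma_N,\qquad y_N\to z^-,\qquad \gamma_N\to z^0 .
\]
\end{lemma}

\pf We look for $y_N=z^-s\,\alpha^{-N}(t)$ with $s\in H^-$ and $t\in H^+$. The equation becomes $\Psi_N(s,\gamma,t)=e$, where
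\[
\Psi_N(s,\gamma,t)=\gamma^{-1}\alpha^{-N}(t)^{-1}s^{-1}z^0z^+\alpha^N(z^-s)\,t .
\]
The maps $\Psi_N:H^-\times H^0\times H^+\to H$ converge uniformly on compact sets to $\Psi(s,\gamma,t)=(\gamma^{-1}s^{-1}z^0)(z^+t)$. By Lemma \ref{cell} and decomposability, $\Psi$ is a homeomorphism. It sends $\xi_0=(e,z^0,(z^+)^{-1})$ to $e$. In a chart centered at $\xi_0$, the map $\xi\mapsto\xi-\Psi^{-1}(\Psi_N(\xi))$ sends any given small closed ball around the origin into itself when $N$ is large. By Brouwer's theorem it has a fixed point there. This gives solutions of $\Psi_N=e$ converging to $\xi_0$. $\blacksquare$

\medskip
Consider the set
\[
E_0=\RR G^{+,0}\cap\CC G^{-,0}.
\]
By (\ref{sol}), it consists of the points that can be reached from $G^{+,0}$ and steered to $G^{-,0}$.

\begin{proposition}\label{closing}
Suppose that (B) holds. Then every $x\in E_0$ is a limit of points of $HG^0$, each of which lies in a compact minimal set of some map $f_w$.
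\end{proposition}

\pf We use Proposition \ref{group} throughout. Choose words $v,v'$ with $x\in f_v(G^{+,0})$ and $q:=f_{v'}(x)\in G^{-,0}$, and put $z=[vv']$. Then $q\in z^-G^{+,0}\cap G^{-,0}$, so $q=z^-c$ with $c\in G^0$.

Take open neighborhoods $V$ of $e$ in $H^0$ and $V'$ of $\alpha_0$ in $K$ with $V\times V'\subset O$. Since $\Gamma$ is a group, there is $s\in\RR$ with $z^0s^0\in V$. By (\ref{limit}) we can choose $m\geq|vv'|$ such that $\tilde z=z\alpha^m(s)$ has $\tilde z^0\in V$ and $\tilde z^-$ as close to $z^-$ as we wish. Write $s=[v'']$. For every large $N$, the word of length $N$
\[
W=(0,\dots,0)\;v''\;\underbrace{(0,\dots,0)}_{m-|vv'|}\;v\,v'
\]
satisfies $[W]=\tilde z$. Apply Lemma \ref{coset} to $\tilde z$. Fix a large $N$ such that $\alpha_0^N\in V'$, $\gamma_N\in V$ and $y_N$ is as close to $\tilde z^-$ as we wish. By (\ref{sol}),
\[
f_W(y_Nc')=y_N\,\gamma_N\alpha^N(c')\quad\text{for all } c'\in G^0 .
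\]
So $f_W$ acts on the coset $y_NG^0$ as the element $(\gamma_N,\alpha_0^N)\in O$. The closure of the positive powers of this element is a compact group. Therefore $q'=y_Nc$ lies in a compact minimal set of $f_W$, and $q'$ is arbitrarily close to $q$.

Write $W=W'v'$. The point $x'=f_{v'}^{-1}(q')$ belongs to $HG^0$. It is arbitrarily close to $x$, because $v'$ is fixed. It lies in a compact minimal set of $f_{v'}^{-1}\circ f_W\circ f_{v'}=f_{v'W'}$. $\blacksquare$

\section{Chain control sets of $\Sigma$}\label{sec:ccs}

We now identify $E$. The trapping neighborhoods in the next proof, and the device of twisting a chain by an isometry, are taken from \cite{DP}, where they are applied to flows without control. The second statement is related to the uniqueness argument of \cite[Theorem 3.1]{DS23}.

\begin{proposition}\label{formula}
Suppose that $T$ is trivial and (A) holds. Then $E=\cl E_0$. Moreover, $E$ contains every $x\in\Omega\cap\Omega^{-1}$ with $x\ch x$.
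\end{proposition}

\pf Let $c\in G^0$. Join $y_0=e$ to $y_n=c$ by small steps for the $\alpha$-invariant metric of $G^0$. Then $\alpha^{k-n}(y_k)$ is a pseudo-trajectory with zero control and equally small jumps, so $e\ch c$. If $p\in cG^+$, then $\varrho(\alpha^{-m}(p),\alpha^{-m}(c))\to0$. We can therefore go from $e$ to $\alpha^{-m}(p)$ with small jumps and then apply the zero control, which gives $e\ch p$. Hence $e\ch x$ for all $x\in\RR G^{+,0}$. By reversal, $x\ch e$ for all $x\in\CC G^{-,0}$. This proves $\cl E_0\subset E$.

For the other inclusion, choose a norm on $\g^-$ for which $d\alpha$ is a strict contraction. Put
\[
V_\delta=\exp\{X\in\g^-:\|X\|<\delta\},\qquad O_\delta=G^{+,0}V_\delta .
\]
The set $O_\delta$ is open, and $\alpha(V_\delta)$ lies in a compact subset of it. So some ball $B_\varepsilon$ around $e$ satisfies $\alpha(V_\delta)B_\varepsilon\subset O_\delta$, and then $\alpha(O_\delta)B_\varepsilon\subset O_\delta$. By (\ref{sol}), an $\varepsilon$-pseudo-trajectory starting at $e$ stays in $\RR O_\delta$. Letting $\delta\to0$ gives $E\subset\cl(\RR G^{+,0})$, and reversal gives $E\subset\cl(\CC G^{-,0})$.

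Let $x\in E$, and take $p_j\in\RR G^{+,0}$ and $q_j\in\CC G^{-,0}$ converging to $x$. The points $z_j=q_j^{-1}p_j$ tend to $e$, so they eventually lie in $\Omega$. Then $q_jz_j^-=p_j(z_j^0z_j^+)^{-1}$ belongs to $E_0$ and tends to $x$.

Finally, let $x\in\Omega$ satisfy $x\ch x$, and put $\nu=(x^+)^{-1}$. Given an $\varepsilon$-pseudo-trajectory $x_0,\dots,x_n$ from $x$ to $x$, put $y_k=x_k\,\alpha^{k-n}(\nu)$. The set $\{\alpha^{-j}(\nu):j\geq0\}$ is bounded, so $(y_k)$ is a $C\varepsilon$-pseudo-trajectory with $C$ depending only on $\nu$. It ends at $x^-x^0$, and $y_0\to x$ as $n\to\infty$. Thus $x\ch x^-x^0\ch e$. If also $x\in\Omega^{-1}=G^+G^0G^-$, reversal gives $e\ch x$. $\blacksquare$

\begin{remark}\label{EF}
Under the same hypotheses, if the inputs lie in $G^{-,0}$, then $\CC G^{-,0}=G^{-,0}$ and $E_0=\RR G^0$. So $E$ is the set $F$ of Proposition \ref{stable}.
\end{remark}

The central torus does not affect the chain relation.

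\begin{proposition}\label{torus}
For every linear system on a connected Lie group, $x\ch y$ if and only if $\bar x\ch\bar y$. In particular, $E$ is the full preimage of the chain control set $\bar E$ of $\bar\Sigma$ containing the identity.
\end{proposition}

\pf Pseudo-trajectories project to pseudo-trajectories. For the converse, fix $\varepsilon>0$ and put $V=T\cap B_\varepsilon$. Let $P_n\subset T$ be the set of endpoints $t_n$ of the sequences with $t_0=e$ and $t_{k+1}\in\alpha(t_k)V$. The sets $P_n$, $n\geq 1$, are open and increasing. Their union $P$ satisfies $\cl\alpha(P)\subset\alpha(P)V\subset P$. Since $\alpha$ preserves the Haar measure of $T$, the open set $P\setminus\cl\alpha(P)$ has measure zero and is empty. So $P$ is open and closed, that is, $P=T$. By compactness $P_n=T$ for all large $n$.

If $\bar x\ch\bar y$, a sufficiently fine and long pseudo-trajectory from $\bar x$ to $\bar y$ lifts to an $\varepsilon$-pseudo-trajectory $x_0,\dots,x_n$ from $x$ to $yt$, for some $t\in T$. Choose $(t_k)$ as above with $t_n=t^{-1}$. As $T$ is central, $(x_kt_k)$ is a $2\varepsilon$-pseudo-trajectory from $x$ to $y$. $\blacksquare$

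\section{Chain control sets as unions of control sets}\label{sec:main}

We begin with two obstructions. The last step of the first proof follows the use of the adjoint representation in \cite{ADJ}.

\begin{proposition}\label{obsA}
Suppose that $T$ is trivial and (A) fails. For the system with $b\equiv e$, some point of $E$ has a neighborhood that meets no control set.
\end{proposition}

\pf Write the Jordan decomposition $d\alpha|_{\g^0}=\sigma e^{\mathcal{D}}$. Here $\sigma$ is a semisimple automorphism with eigenvalues of modulus one, and $\mathcal{D}\neq0$ is a nilpotent derivation commuting with $\sigma$.

We claim that $\mathcal{D}$ is nonzero on some $\mathcal{D}$-invariant solvable subalgebra. Let $\mathfrak{r}=\rad\g^0$. On $\g^0/\mathfrak{r}$ the derivation $\mathcal{D}$ induces $\ad N$ for a nilpotent element $N$. If $N=0$, take $\mathbb{R}Z+\mathfrak{r}$ for any $Z$ with $\mathcal{D}Z\neq0$. If $N\neq0$, the Jacobson--Morozov theorem gives $A$ with $[A,N]=2N$, and we take the preimage of the span of $A$ and $N$. This proves the claim.

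Let $\mathfrak{q}$ be such a subalgebra of least dimension. Since $\mathcal{D}$ is nilpotent on $\mathfrak{q}/[\mathfrak{q},\mathfrak{q}]\neq0$, some hyperplane $\mathfrak{q}_0$ of $\mathfrak{q}$ contains $[\mathfrak{q},\mathfrak{q}]+\mathcal{D}\mathfrak{q}$. It is an invariant ideal, so $\mathcal{D}\mathfrak{q}_0=0$ by minimality. Take any $X\in\mathfrak{q}\setminus\mathfrak{q}_0$. Then $\mathcal{D}X\neq0$, so $d\alpha^nX$ is unbounded for $n\geq0$.

Next we show that $\exp X\in E$. The simply connected group with Lie algebra $\mathfrak{q}$ is $Q=\exp(\mathbb{R}X)\ltimes Q_0$. Its automorphism $\psi$ with differential $e^{\mathcal{D}}$ fixes $Q_0$ pointwise and preserves each coset of $Q_0$. The sequence
\[
y_0=\exp X,\qquad y_{k+1}=\psi(y_k)\exp(-X/n)
\]
reaches $Q_0$ after $n$ steps, and it can be continued to $e$ by small steps inside the connected group $Q_0$. Similarly, the backward recursion $y_k=\psi^{-1}(y_{k+1}\exp(-X/n))$ leads from $y_n=\exp X$ to a point $y_0\in Q_0$. So $\psi$ has arbitrarily fine and long pseudo-trajectories from $\exp X$ to $e$ and from $e$ to $\exp X$.

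Map them to the universal cover of $G^0$. There $\sigma$ and $e^{\mathcal{D}}$ integrate to commuting automorphisms, again denoted by $\sigma$ and $\psi$, and $\sigma$ is an isometry of a left-invariant metric. Replace the first sequence by $\sigma^k(y_k)$, and the second one, of total length $l$, by $\sigma^{k-l}(y_k)$. We obtain equally fine pseudo-trajectories of $\sigma\psi$ with the same endpoints. Projecting to $G$ gives $\exp X\in E$.

It remains to exclude control sets near $\exp X$. Since $b\equiv e$, a point $x$ of a control set satisfies $\alpha^{n_j}(x)\to x$ for some $n_j\to\infty$. By the Jordan form, a forward orbit of a linear map is bounded as soon as it has a bounded subsequence. So $\Ad x$ belongs to the unital algebra
\[
\mathcal{A}=\{Z\in\mathrm{End}(\g): d\alpha^n\,Z\,d\alpha^{-n}\text{ is bounded for } n\geq0\}.
\]
Let $W$ be an open neighborhood of $0\in\g$ on which $\exp$ is a diffeomorphism and on which $\ad Y$ is given by the logarithmic series of $\Ad(\exp Y)$. If $x=\exp Y$ with $Y\in W$, then $\ad Y\in\mathcal{A}$. Lemma \ref{bounded} shows that $d\alpha^{n_j}Y$ is bounded. So $Y$ lies in the subspace $\mathfrak{b}$ of vectors with bounded forward orbit. Hence the open set $\exp(W\setminus\mathfrak{b})$ meets no control set, and it contains $\exp X$ if $X$ is chosen small. $\blacksquare$

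\medskip
A noncompact connected Lie group contains a closed subgroup isomorphic to $\mathbb{R}$ (Iwasawa \cite{Iw}). So, if (B) fails, there is $X\in\bar\h$ such that
\begin{equation}\label{line}
d\bar\alpha X=X\quad\text{and}\quad t\mapsto\exp(tX)\ \text{is a closed embedding of }\mathbb{R}\text{ in }\bar G.
\end{equation}

\begin{proposition}\label{obsB}
Suppose that $T$ is trivial, (A) holds, (B) fails and $\h\not\subset\g^0$. Then there is a linear system with $U=[-1,1]$ and inputs in $H$ for which some point of $E$ has a neighborhood that meets no control set.
\end{proposition}

\pf Call $x$ nonwandering if there are points $x_j\to x$ and words $w_j$ with $|w_j|\to\infty$ and $f_{w_j}(x_j)\to x$. The nonwandering points form a closed set that contains all control sets. This set and $E$ do not change under reversal. So it suffices to find a point of $E$ that is not nonwandering, and we may assume that $\h^-\neq0$.

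Take $X$ as in (\ref{line}) and $Y\in\h^-$ with $\exp Y\neq e$. Put
\[
b(u)=\exp(uY)\exp(u^2X),\qquad x=b(1).
\]
By Remark \ref{EF}, $x\in\RR\subset E$. For a word $w=(u_i)$ put $\tau(w)=\sum u_i^2$. The element $[w]$ is a product of the factors $\exp(u_i\,d\alpha^kY)\exp(u_i^2X)$ with $k=|w|-1-i$. Since $|u_i|\leq\sqrt{\tau(w)}$, the triangle inequality gives
\begin{equation}\label{est}
\pi([w])=\exp(\tau(w)X),\qquad \varrho(e,[w])\leq\sqrt{\tau(w)}\sum_{k\geq0}\|d\alpha^kY\|+\tau(w)\|X\| .
\end{equation}

Suppose that $x$ is nonwandering, with $x_j$ and $w_j$ as above, and put $q_j=x_j^-x_j^0$. Then $q_j\to x$. The factorization of $f_{w_j}(x_j)$ in $G^{-,0}G^+$ is $f_{w_j}(q_j)\,\alpha^{|w_j|}(x_j^+)$, so Lemma \ref{cell} gives $f_{w_j}(q_j)\to x$. Moreover $\alpha^{|w_j|}(q_j)\to\exp X$, because $\alpha$ contracts $G^-$, is an isometry of $G^0$ and fixes $x^0=\exp X$. Therefore $[w_j]\to\exp Y$. The first part of (\ref{est}) and (\ref{line}) give $\tau(w_j)\to0$. The second part then gives $[w_j]\to e$, a contradiction. $\blacksquare$

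\medskip
We can now prove the main result.

\begin{theorem}\label{main}
Let $G$ be a connected Lie group with a left-invariant Riemannian metric, $\alpha$ an automorphism of $G$, and $H$ a closed connected subgroup with $\alpha(H)=H$. Consider the linear systems with drift $\alpha$ and inputs in $H$. For each of them let $E$ be the chain control set containing $e$.
\begin{itemize}
\item[1-] The set $E$ is a union of invariant control sets for every such system if and only if (A) and (B) hold and $d\alpha$ has no eigenvalue of modulus greater than one on $\h+\mathfrak{t}$.
\item[2-] The union of the control sets contained in $E$ is dense in $E$ for every such system if and only if (A) holds and either (B) holds or $\bar\h\subset\bar\g^0$.
\item[3-] If (A) holds and all eigenvalues of $d\alpha$ on $\g/\rad\g$ have modulus one (for instance, if $G$ is solvable), then $E$ is the only chain control set.
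\end{itemize}
\end{theorem}

\pf \emph{Item 3.} By Lemma \ref{decomp}, $\bar G$ is decomposable. By Proposition \ref{formula}, every point with $\bar x\ch\bar x$ lies in $\bar E$. Now apply Proposition \ref{torus} and Lemma \ref{classes}.

\emph{Sufficiency in item 2.} We claim that the compact minimal sets of the maps $\bar f_w$ that are contained in $\bar E$ have dense union in $\bar E$. If $\bar\h\subset\bar\g^0$, Proposition \ref{formula} gives $\bar E=\bar G^0$, which is the union of the minimal sets $K(c)$ of $\bar f_0$. If (B) holds, $\bar H$ is decomposable, so $\bar H\bar G^0\subset\Omega\cap\Omega^{-1}$. The points given by Proposition \ref{closing} are recurrent, so they lie in $\bar E$ by Proposition \ref{formula}, and they are dense in $\bar E$. All points of a minimal set belong to the same class. This proves the claim.

Let $\bar Y\subset\bar E$ be a compact minimal set of $\bar f_w$, and let $Y\subset E$ be its preimage. There is an $\bar f_w$-invariant probability measure $\mu$ on $\bar Y$, and it has full support by minimality. The functional
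\[
\phi\mapsto\int_{\bar Y}\int_T\phi(yt)\,dt\,d\mu(\bar y)
\]
defines a probability measure of full support on the compact set $Y$. It is $f_w$-invariant by (\ref{sol}). By the Poincar\'e recurrence theorem, recurrent points are dense in $Y$. Since the projection $G\to\bar G$ is open, recurrent points of $E$ are dense in $E$. Each of them lies in a control set, which is contained in $E$ by Lemma \ref{classes}.

\emph{Sufficiency in item 1.} Here $\bar H\subset\bar G^{-,0}$. By Propositions \ref{group} and \ref{stable} and Remark \ref{EF}, $\bar E$ is a union of closed invariant control sets. We lift this property by the method of Ellis \cite{Ellis}. We use his lemma that a nonempty compact Hausdorff semigroup with continuous right multiplications contains an idempotent.

In a lattice basis, $d\alpha|_{\mathfrak{t}}$ is an integer matrix of determinant $\pm1$. So its eigenvalues have modulus one, and by Kronecker's theorem some power $\alpha^q$ is unipotent on $T$. It follows that the $\alpha$-orbit of any $t\in T\setminus\{e\}$ stays away from $e$. Indeed, write $T$ additively and let $t'=(\alpha^q-\mathrm{id})^jt$ be the last nonzero iterate. Its orbit is finite and avoids $0$, and it is the image of the orbit of $t$ under a continuous endomorphism.

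Fix $x\in E$. Let $\mathcal{E}$ be the set of maps $xT\to xT$ that are pointwise limits of nets of maps $f_w|_{xT}$. It is compact in the product topology, and $\Phi(z)\in\cl\RR(z)$ for $\Phi\in\mathcal{E}$ and $z\in xT$. If $\Phi,\Phi'\in\mathcal{E}$, each $f_w\circ\Phi'$ is a pointwise limit of maps $f_{w'w}|_{xT}$, and $\Phi\circ\Phi'$ is a pointwise limit of maps $f_w\circ\Phi'$. So $\mathcal{E}$ is a semigroup, and its right multiplications are continuous. Every element of $\mathcal{E}$ is injective, because $f_w(z)^{-1}f_w(zt)=\alpha^{|w|}(t)$ stays away from $e$ for $t\neq e$. Hence the only possible idempotent is the identity.

Let $y\in\cl\RR(x)$. Then $\bar x\in\cl\RR(\bar y)$. As $T$ is compact, there is a point $x'\in xT\cap\cl\RR(y)$. Since $x'\in\cl\RR(x)$, there are words with $f_{w_j}(x)\to x'$. A subnet of $\alpha^{|w_j|}|_T$ converges pointwise, so (\ref{sol}) gives $\Phi\in\mathcal{E}$ with $\Phi(x)=x'$. The compact semigroup $\mathcal{E}\circ\Phi$ contains an idempotent $\Phi'\circ\Phi=\mathrm{id}$. Therefore
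\[
x=\Phi'(x')\in\cl\RR(x')\subset\cl\RR(y).
\]
Thus $D=\cl\RR(x)$ contains $x$ and satisfies $\cl\RR(y)=D$ for all $y\in D$. So $D$ is a closed invariant control set, and $D\subset E$ by Lemma \ref{classes}.

\emph{Necessity in item 2.} If the condition fails, apply Proposition \ref{obsA} or Proposition \ref{obsB} to $\bar G$. The input maps used there are products of exponentials, so they lift to input maps with values in $H$. The image of a control set of the lifted system lies in a control set of $\bar\Sigma$, and $E$ projects onto $\bar E$. Hence the control sets are not dense in $E$.

\emph{Necessity in item 1.} Condition (A) holds by item 2. For each system, $e$ lies in an invariant control set. Projecting to $\bar G$, we get for $\bar\Sigma$
\begin{equation}\label{return}
e\in\cl\RR(y)\quad\text{for all } y\in\RR .
\end{equation}
The systems below have $U=[-1,1]$ and lift to $G$ as before.

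If (B) fails, take $X$ as in (\ref{line}) and $\bar b(u)=\exp(u^2X)$. Then $\RR(\exp X)=\exp([1,\infty)X)$, which contradicts (\ref{return}).

If $\bar\h^+\neq0$, take $Y\in\bar\h^+$ with $\exp Y\neq e$, and $\bar b(u)=\exp(uY)$. The closed subgroup $\bar G^+$ is invariant under the system. It has a left-invariant metric that $\bar\alpha$ expands by at least a factor $\lambda>1$. Writing $|y|$ for the distance to $e$, we have $|\bar f_u(y)|\geq\lambda|y|-\beta$ for a constant $\beta$. For large $n$ the point $y=\bar\alpha^n(\exp Y)\in\RR$ satisfies $|y|>\beta/(\lambda-1)$. Then $|z|\geq|y|$ for all $z\in\RR(y)$, which again contradicts (\ref{return}).

Finally, suppose that $d\alpha$ has an eigenvalue of modulus greater than one on $\mathfrak{t}$. It then also has one of modulus less than one, so some $t\in T\setminus\{e\}$ satisfies $\alpha^n(t)\to e$. For $b\equiv e$ this point lies in no control set, although $T\subset E$ by Proposition \ref{torus}. $\blacksquare$

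\begin{remark}
If $T$ is trivial, Proposition \ref{stable} lists the control sets in item 1. When in addition $H^0\neq G^0$, there are uncountably many of them, all with empty interior, whatever the input map is.
\end{remark}

\begin{remark}
A simply connected solvable group has no nontrivial compact subgroup, so there (B) says that $1$ is not an eigenvalue of $d\alpha|_{\h}$. For instance, let $H=G$ be the Heisenberg group. If $d\alpha=\mathrm{diag}(2,-\tfrac12,-1)$, the control sets are dense in the unique chain control set for every input map. If $d\alpha=\mathrm{diag}(2,\tfrac12,1)$, they are not dense for some input map. These two drifts have the same stable, central and unstable subgroups. A nonsolvable example for item 1 is $H=G=\mathrm{SL}(2,\mathbb{R})$, with $\alpha$ the conjugation by a rotation other than $\pm I$.
\end{remark}

\section{The affine two-dimensional group}\label{sec:aff}

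As in \cite{CaCS}, let $G=\mathrm{Aff}(2,\mathbb{R})$ be the half-plane $\mathbb{R}^+\times\mathbb{R}$ with the product $(x,y)(x',y')=(xx',y'+yx')$. Its linear systems have the form
\[
f_u(x,y)=\big(h(u)x,\ a(x-1)+dy+g(u)x\big),
\]
where $d\neq0$, $h>0$, $h(0)=1$ and $g(0)=0$. The torus $T$ is trivial, and the eigenvalues of the drift are $1$ and $d$. The chains in \cite{CaCS} are measured with the Euclidean metric, which is not left-invariant, so we treat both metrics.

For $|d|\neq1$ put $\eta=y+\frac{a}{1-d}$, and call $s=\eta/x$ the slope of $(x,y)$. The slope of $e$ is $s_0=\frac{a}{1-d}$, and $f_u$ acts on slopes by
\[
S_u(s)=\frac{ds+a+g(u)}{h(u)} .
\]
Let $J$ be the closure of the set of slopes of $\RR$ if $|d|<1$, and of $\CC$ if $|d|>1$. In other words, $J$ is the closure of the orbit of $s_0$ under the maps $S_u$, respectively $S_u^{-1}$. It is a closed interval, possibly unbounded or a single point.

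\begin{proposition}\label{aff}
Every linear system on $\mathrm{Aff}(2,\mathbb{R})$ has exactly one chain control set, which is the same for the Euclidean metric and for the left-invariant metrics. It equals $G$ if $|d|=1$, and $\{(x,y):\eta/x\in J\}$ if $|d|\neq1$.
\end{proposition}

\pf If $d=-1$, then $\alpha^2=\mathrm{id}$. Pieces of even length with zero control and small jumps therefore join any two points, in either metric. If $d=1$, the drift preserves the first coordinate and fixes the line $x=1$ pointwise. Finitely many small jumps bring the first coordinate of any point to $1$, forward or backward in time. Any two points of that line are joined by chains. So the chain control set is again $G$, in either metric.

Let $|d|\neq1$. Then (A) holds, $G^0=\{s=s_0\}$ consists of fixed points of $\alpha$, and the cosets $pG^0$ are the rays of constant slope. By Theorem \ref{main}, $E$ is the only chain control set for a left-invariant metric. Remark \ref{EF} and reversal give $E=\cl(\RR G^0)$ for $|d|<1$ and $E=\cl(\CC G^0)$ for $|d|>1$. In both cases $E=\{\eta/x\in J\}$.

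We turn to the Euclidean metric. Property 1 of Definition \ref{defccs} does not depend on the metric. Let $p,q\in E$ and fix $(\varepsilon,k)$. Every point of $E_0$ lies on a trajectory that converges to points of $G^0$ in both time directions. Follow a trajectory from $p$ inside $E$ for $k$ steps and jump to a point of the dense subset $E_0$. Follow its trajectory for at least $k$ steps, until a small jump reaches $G^0$. Next, choose a point of $E_0$ near $q$, and move along $G^0$ by small jumps to the backward limit of its trajectory. Jump onto that trajectory, follow it, and jump to $q$. This is a Euclidean $(\varepsilon,k)$-chain from $p$ to $q$.

Conversely, let $\Delta(x,y)$ be the distance from $\eta$ to the interval $xJ$. It is the maximum of at most three affine functions of $(x,y)$, so it has a Euclidean Lipschitz constant $C$. It vanishes exactly on $E$. Each $f_u$ maps vertical lines to vertical lines with ratio $d$. If $|d|<1$, then $f_u(E)\subset E$, so $\Delta\circ f_u\leq|d|\Delta$. If $|d|>1$, then $f_u^{-1}(E)\subset E$, so $\Delta\circ f_u\geq|d|\Delta$. Let $\Delta_{\max}$ be the largest value of $\Delta$ at the points of a Euclidean $(\varepsilon,1)$-chain from $p$ to itself. In the first case $\Delta_{\max}\leq|d|\Delta_{\max}+C\varepsilon$, and in the second $\Delta_{\max}\geq|d|\Delta_{\max}-C\varepsilon$. Hence
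\[
\Delta(p)\leq\frac{C\varepsilon}{\big|1-|d|\big|}.
\]
So every set with property 2 for the Euclidean metric lies in $E$. This gives maximality and uniqueness. $\blacksquare$

\begin{proposition}\label{affcs}
Let $|d|<1$. If $h\equiv1$, the control sets are the vertical sections of $E$, and they are invariant. If $h$ takes values on both sides of $1$, then $E$ is itself an invariant control set. In the remaining cases $E$ is not a union of invariant control sets.
\end{proposition}

\pf Here $G=G^{-,0}$, the group $K$ is trivial, and $\pi$ is the projection along vertical lines. The first coordinate identifies $G^0$ with $\mathbb{R}^+$, and $\Gamma$ with the closed multiplicative semigroup generated by the interval $h(U)$. In the three cases this semigroup is $\{1\}$, $\mathbb{R}^+$, and $(0,1]$ or $[1,\infty)$, respectively. Apply Proposition \ref{stable} and Remark \ref{EF}, noting that every control set lies in $E$. $\blacksquare$

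\begin{remark}
For $h\equiv1$ and $|d|<1$ we have $J=\sum_{k\geq0}d^k\,(a+g(U))$, and the vertical sections of $E$ are the segments $D_x$ of \cite{CaCS}. So Propositions \ref{aff} and \ref{affcs} contain the main result of that paper. The condition $h\equiv1$ means that the inputs lie in $H=\{1\}\times\mathbb{R}$. For this subgroup, Theorem \ref{main} shows that $E$ is a union of invariant control sets for every $g$ exactly when $-1\leq d<1$. The control sets are dense in $E$ for every $g$ exactly when $d\neq1$ or $a=0$.
\end{remark}

\end{document}
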